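\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\col}{\operatorname{col}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sech}{\operatorname{sech}}

\title{A Direct Proof of the Approximate-Saddle Point Estimates in a Cheap Control Game with Slow and Fast State Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-sum linear-quadratic differential game with a cheap control of the minimizer is considered on a finite interval. It is assumed that the coefficients are continuously differentiable, the fast state cost is diagonal of constant rank, the unpenalized fast coordinates do not enter the slow equation, and the reduced Riccati equation is solvable. For a sufficiently cheap control, Glizer and Turetsky obtained the existence of a saddle point and second-order error estimates for an explicit pair of feedbacks. A short self-contained proof of these results is given. It is based on completing the square around the approximate Riccati solution.
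\end{abstract}

\section{Introduction}

We consider a finite-horizon zero-sum linear-quadratic differential game with two special properties: (i) the minimizer's control is weighted by a small factor $\eps^2$; (ii) only a part of the fast coordinates is penalized. This game was solved asymptotically by \citet{GT}. Under the assumptions A2--A4, recalled in Section~\ref{sec:res}, they constructed an explicit approximation $K_0$ to the solution $K$ of the game's Riccati equation. Their main result (Theorems 5.2 and 5.3 of that work) concerns the two feedbacks generated by $K_0$. For small $\eps$, the outcome of these feedbacks and both of their guaranteed results differ from the game value by $O(\eps^2)$, with explicit $\eps$-dependent weights on the blocks of the initial state.

The proof in \citet{GT} has three stages: (1) the Riccati equation is split into six nonlinear equations, whose solvability and asymptotics are obtained by reference to a generalization of an earlier work of the same authors; (2) the nine blocks of a closed-loop transition matrix are estimated; (3) $K$ is compared with the solutions of three more matrix equations, one linear and two of Riccati type. Beginning with the asymptotics of $K$ is the usual approach to singularly perturbed problems (see, e.g., \citet{YK,KKO} for regulators and \citet{GYZ} for stochastic games).

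In this paper, the same result, with the same assumptions and weights, is proved without these stages and without any theorem of singular perturbation theory. We complete the square around the known matrix $K_0$. The cost then consists of a constant, the squared deviation of the minimizer, minus the squared deviation of the maximizer, and an $O(\eps)$ residual term. A player who deviates by $d$ loses $d^2$ and recovers only $O(\eps d+\eps d^2)$ through the residual, so the net gain is $O(\eps^2)$ at most. To make this exact, we need one computation of the residual and one linear Gronwall estimate. The existence of $K$ and its asymptotics are obtained as consequences.

The matrix $K_0$ is due to \citet{GT}, and the tools are classical. For the completion of squares, and for the use of cost bounds to continue a Riccati solution, see \citet{BO,BB}. Scaling the state of a cheap control problem is an idea found in \citet{Sannuti}, and slow-fast trajectory estimates of the type of Lemma~\ref{lem:traj} are standard \citep{KKO}. Related ideas appear in \citet{HP}, where the value of a singularly perturbed control problem is enclosed between primal and dual bounds, and in \citet{Saluzzi}, where the error of an approximate value function is bounded through its residual.

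The following notation is used: (I) $E^n$ is the real Euclidean space of dimension $n$; (II) $|\cdot|$ is the Euclidean norm of a vector or the induced norm of a matrix; (III) $\|\cdot\|_q$ is the $L^q$-norm on the current time interval $[s,t_f]$; (IV) $I_n$ is the identity matrix, $^T$ is the transposition, and $\col(\cdot)$ is a block column; (V) $c$ is a positive constant which may change from line to line. This constant, like those in $O(\cdot)$, depends only on the coefficients of the game and on $t_f$.

\section{Problem Statement}

\subsection{Game Formulation}

The state is $z=\col(x,y_1,y_2)$, where $x\in E^n$ is the slow variable, while $y_1\in E^{m_1}$ and $y_2\in E^{m-m_1}$, $1\le m_1<m$, form the fast variable. The dynamics is
\begin{equation}\label{dyn}
\dot z=A(t)z+Bu+C(t)v,\qquad t\in[0,t_f],\qquad z(0)=z_0 .
\end{equation}
The control $u\in E^m$ minimizes, and the control $v\in E^l$ maximizes, the functional
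\begin{equation}\label{cost}
J(u,v)=z^T(t_f)Fz(t_f)+\int_0^{t_f}\big[z^TD(t)z+\eps^2|u|^2-v^TG(t)v\big]dt ,
\end{equation}
where $0<\eps\le1$ and
\[
A=\begin{bmatrix}\bar A_1&\bar A_2&\bar A_3\\ \bar A_4&\bar A_5&\bar A_6\\ \bar A_7&\bar A_8&\bar A_9\end{bmatrix},\quad
B=\begin{bmatrix}0\\ I_m\end{bmatrix},\quad
C=\begin{bmatrix}C_1\\ C_2\end{bmatrix},\quad
\begin{array}{l}F=\diag(F_1,0,0),\\[2pt] D=\diag(D_1,\Lambda,0).\end{array}
\]
The blocks of $A$, $F$, $D$ correspond to $x,y_1,y_2$, and $C_1$ has $n$ rows. All coefficients are continuous in $[0,t_f]$. The matrices $F_1\ge0$, $D_1(t)\ge0$, $G(t)>0$ are symmetric, and $\Lambda(t)=\diag(\lambda_1(t),\dots,\lambda_{m_1}(t))>0$. As in \citet{GT}, the game (\ref{dyn})--(\ref{cost}) is called the Cheap Control Differential Game (CCDG).

\subsection{Main Definitions}

Feedbacks $u(z,t)$, $v(z,t)$ are taken to be measurable in $t$ and locally Lipschitz in $z$, uniformly in $t$.

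\begin{definition}
A pair of feedbacks is \emph{admissible} if, for each $z_0$, it generates a unique absolutely continuous solution of (\ref{dyn}) on $[0,t_f]$, along which both controls are square integrable.
\end{definition}

In particular, any two linear feedbacks with continuous gains form an admissible pair.

\begin{definition}
The \emph{guaranteed results} of feedbacks $u$ and $v$ are $J_u(u;z_0)=\sup_vJ(u,v)$ and $J_v(v;z_0)=\inf_uJ(u,v)$, the extrema being taken over admissible pairs. A pair $(u^*,v^*)$ is a \emph{saddle point} if $J_u(u^*;z_0)=J_v(v^*;z_0)$ for all $z_0$. This common number is the \emph{value} of the game.
\end{definition}

\begin{definition}
A \emph{process} on $[s,t_f]\subset[0,t_f]$ is a triple of functions $(z,u,v)$ of time, with $u,v\in L^2$, which satisfies the differential equation in (\ref{dyn}). Its cost $J^s$ is given by (\ref{cost}) with the integral taken over $[s,t_f]$.
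\end{definition}

\subsection{Objectives of the Paper}

Subject to A2--A4 below, and for small $\eps$, we aim to prove directly: (I) that the CCDG has a saddle point; (II) that the feedbacks of \citet{GT} satisfy the three error estimates stated in that work.

\section{Solvability Condition of the CCDG}

Let $S_u=\eps^{-2}BB^T$ and $S_v=CG^{-1}C^T$. For a symmetric, continuously differentiable matrix $P(t)$, define the residual
\[
\mathcal R[P]=\dot P+PA+A^TP-P(S_u-S_v)P+D .
\]
Suppose that $P(t_f)=F$. Integrating $d(z^TPz)/dt$ along any process and completing the squares, we obtain
\begin{equation}\label{squares}
\begin{split}
J^s=z^T(s)P(s)z(s)+\int_s^{t_f}\Big[&\eps^2\big|u+\eps^{-2}B^TPz\big|^2\\
&-\big|G^{1/2}(v-G^{-1}C^TPz)\big|^2+z^T\mathcal R[P]z\Big]dt .
\end{split}
\end{equation}
The Riccati problem of the game is
\begin{equation}\label{ric}
\mathcal R[K]=0,\qquad K(t_f)=F .
\end{equation}
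It has a unique, and therefore symmetric, solution near $t_f$. On the interval of existence, we set $u^*_\eps=-\eps^{-2}B^TKz$ and $v^*_\eps=G^{-1}C^TKz$. The identity (\ref{squares}) with $P=K$ immediately gives the following well-known assertion.

\begin{proposition}\label{prop}
Let $K$ exist on $[s,t_f]$. Then $J^s\le z^T(s)K(s)z(s)$ for each process with $u=u^*_\eps$, and $J^s\ge z^T(s)K(s)z(s)$ for each process with $v=v^*_\eps$. In particular, if $K$ exists on $[0,t_f]$, then $(u^*_\eps,v^*_\eps)$ is a saddle point and the value is $J^*_\eps=z_0^TK(0)z_0$.
\end{proposition}

The existence of $K$ on $[0,t_f]$ is the condition A1 of \citet{GT}. It is proved in Theorem~\ref{main}.

\section{Approximate Solution of the Problem (\ref{ric})}\label{sec:res}

\subsection{The Matrix $K_0$}

From now on we make the following assumptions, keeping their original labels.

\smallskip
\noindent{\bf A2.} $\bar A_3(t)\equiv0$.

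\noindent{\bf A3.} $A$, $C$, $D$, $G$ are continuously differentiable in $[0,t_f]$.

\noindent{\bf A4.} With $S_{v,1}=C_1G^{-1}C_1^T$, the reduced Riccati problem
\begin{equation}\label{K1}
\dot K_{1,0}=-K_{1,0}\bar A_1-\bar A_1^TK_{1,0}+K_{1,0}\big(\bar A_2\Lambda^{-1}\bar A_2^T-S_{v,1}\big)K_{1,0}-D_1,\quad K_{1,0}(t_f)=F_1,
\end{equation}
has a solution on $[0,t_f]$.
\smallskip

Let $K_{6,0}$ solve
\begin{equation}\label{K6}
\dot K_{6,0}=-K_{6,0}\bar A_9-\bar A_9^TK_{6,0}+K_{6,0}^2-\bar A_6^T\bar A_6,\qquad K_{6,0}(t_f)=0 .
\end{equation}
This is the Riccati equation of a regulator with positive semi-definite state weights and the identity control weight, so its solution exists on $[0,t_f]$ \citep{KS}.

Put $\Omega=\Lambda^{1/2}$, $\Gamma=K_{1,0}\bar A_2\Omega^{-1}$, $\tau=(t-t_f)/\eps$, and introduce the diagonal matrices
\[
\theta=-\tanh\big(\Omega(t_f)\tau\big),\qquad \sigma=\sech\big(\Omega(t_f)\tau\big).
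\]
In this notation, the approximation of \citet{GT} is
\begin{equation}\label{K0}
K_0=\begin{bmatrix}K_{1,0}&\eps K_{2,0}&\eps K_{3,0}\\ \eps K_{2,0}^T&\eps K_{4,0}&\eps^2K_{5,0}\\ \eps K_{3,0}^T&\eps^2K_{5,0}^T&\eps^2K_{6,0}\end{bmatrix},\qquad
\begin{aligned}
K_{2,0}&=\Gamma-\Gamma(t_f)(I_{m_1}-\theta),\quad K_{3,0}=0,\\
K_{4,0}&=\Omega-\Omega(t_f)(I_{m_1}-\theta),\\
K_{5,0}&=\bar A_6-\sigma\bar A_6(t_f).
\end{aligned}
\end{equation}
(In that work, $I_{m_1}-\theta$ and $\sigma$ are written as $2\mathcal H_1^2\mathcal H_2$ and $2\mathcal H_1\mathcal H_2$.) All $K_{\alpha,0}$ are bounded uniformly in $\eps$, and $K_0(t_f)=F$. The corresponding feedbacks are
\begin{equation}\label{u0v0}
u_{\eps0}=-\eps^{-2}B^TK_0z,\qquad v_{\eps0}=G^{-1}C^TK_0z .
\end{equation}
With $\beta=\min_{i,t}\sqrt{\lambda_i(t)}>0$, we have
\begin{equation}\label{hyp}
\theta^2+\sigma^2=I_{m_1},\quad \eps\dot\theta=-\Omega(t_f)\sigma^2,\quad \eps\dot\sigma=\Omega(t_f)\sigma\theta,\quad |I_{m_1}-\theta|+|\sigma|\le4e^{\beta\tau}.
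\end{equation}

\subsection{Estimate of the Residual}

To each $z=\col(x,y_1,y_2)$ we attach the vectors
\[
\eta=\eps y_2,\qquad p=\col(x,\eta),\qquad w=\col(p,y_1),\qquad g=K_{2,0}^Tx+K_{4,0}y_1+K_{5,0}\eta .
\]
Due to A2 and (\ref{K0}),
\begin{equation}\label{scaled}
Az=\begin{bmatrix}\bar A_1x+\bar A_2y_1\\ \eps^{-1}\bar A_6\eta+O(|w|)\\ \eps^{-1}\bar A_9\eta+O(|w|)\end{bmatrix},\qquad
K_0z=\begin{bmatrix}K_{1,0}x+O(\eps|w|)\\ \eps g\\ \eps K_{6,0}\eta+O(\eps^2|w|)\end{bmatrix}.
\end{equation}
For continuous functions $z,\tilde z$ on $[s,t_f]$ and $1\le q\le\infty$, let
\[
\rho(z,\tilde z)=\int_s^{t_f}z^T\mathcal R[K_0]\tilde z\,dt,\qquad N_q(z)=\|p\|_\infty+\|y_1\|_q .
\]

\begin{lemma}\label{lem:res}
Let A2--A4 hold and $1/q+1/q'=1$. Then $|\rho(z,\tilde z)|\le c\eps N_q(z)N_{q'}(\tilde z)$.
\end{lemma}

\begin{proof}
Fix a vector $z$ and put $\xi=\Gamma^Tx$, $h=\xi+\Omega y_1$, $k=\bar A_6\eta$. We write $\simeq$ for the equality of quadratic forms up to $O(\eps|w|^2)$. By (\ref{scaled}),
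\begin{align*}
z^T\mathcal R[K_0]z\simeq{}&x^T\big(\dot K_{1,0}+2K_{1,0}\bar A_1+K_{1,0}S_{v,1}K_{1,0}+D_1\big)x+2\xi^T\Omega y_1+|\Omega y_1|^2\\
&+\eta^T\big(\dot K_{6,0}+2K_{6,0}\bar A_9-K_{6,0}^2\big)\eta+2g^Tk-|g|^2\\
&+\eps\big(2x^T\dot K_{2,0}y_1+y_1^T\dot K_{4,0}y_1+2y_1^T\dot K_{5,0}\eta\big).
\end{align*}
The first line equals $|h|^2$ by (\ref{K1}), and the second line equals $-|g-k|^2$ by (\ref{K6}).

The matrices $\Gamma$, $\Omega$, $\bar A_6$ have bounded derivatives, and $|t-t_f|e^{\beta\tau}\le c\eps$. Hence, in any term with a factor $I_{m_1}-\theta$ or $\sigma$, their values at $t_f$ can be replaced by their values at $t$, with an error $O(\eps)$. This gives $g-k=\theta h-\sigma k+O(\eps|w|)$. In the same way, by (\ref{hyp}), the third line is
\[
\simeq-2\xi^T\sigma^2\Omega y_1-|\sigma\Omega y_1|^2-2(\Omega y_1)^T\sigma\theta k
=|\sigma\xi|^2-|\sigma h|^2-2(h-\xi)^T\sigma\theta k .
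\]
We add the three lines. Since $\theta^2+\sigma^2=I_{m_1}$, all terms with $h$ cancel, and
\[
z^T\mathcal R[K_0]z\simeq|\sigma\xi|^2+2\xi^T\sigma\theta k-|\sigma k|^2 .
\]
The right-hand side is a quadratic form in $p$ alone, of norm at most $ce^{\beta\tau}$. Passing to the symmetric bilinear forms, we get
\[
|z^T\mathcal R[K_0]\tilde z|\le ce^{\beta\tau}|p|\,|\tilde p|+c\eps|w|\,|\tilde w| .
\]
It remains to integrate, using $\int_0^{t_f}e^{\beta\tau}dt\le\eps/\beta$ and H\"older's inequality.
\end{proof}

\subsection{Estimate of the Trajectories}

We describe a process on $[s,t_f]$ by its initial state $\zeta=z(s)$ and by the \emph{deviations} $a,b\in L^2$ of the players from the feedbacks (\ref{u0v0}):
\begin{equation}\label{dev}
u(t)=u_{\eps0}(z(t),t)+\eps^{-1}a(t),\qquad v(t)=v_{\eps0}(z(t),t)+G^{-1/2}(t)b(t).
\end{equation}
Each process has this form. Conversely, each triple $(\zeta,a,b)$ determines a process, and its trajectory $z[\zeta,a,b]$ is linear in the triple.

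\begin{lemma}\label{lem:traj}
Let A2--A4 hold. Then, for $q\in\{1,2,\infty\}$, the trajectory $z=z[\zeta,a,b]$ satisfies
\[
N_q(z)\le c\big(|p(s)|+\eps^{1/q}|y_1(s)|+\|a\|_q+\|b\|_2\big).
\]
\end{lemma}

\begin{proof}
Substitution of (\ref{scaled}) and (\ref{dev}) into (\ref{dyn}) yields
\begin{equation}\label{closed}
|\dot p|\le c\big(|p|+|y_1|+|a|+|b|\big),\qquad
\eps\dot y_1=-K_{4,0}y_1+O\big(|p|+|a|+\eps|y_1|+\eps|b|\big).
\end{equation}
Since $K_{4,0}\ge(\beta-ce^{\beta\tau})I_{m_1}$, we have almost everywhere
\[
\frac{d|y_1|}{dt}\le\Big(-\frac\beta\eps+\mu\Big)|y_1|+\frac c\eps\big(|p|+|a|\big)+c|b|,\qquad \mu=c+\frac c\eps e^{\beta\tau}.
\]
The integral of $\mu$ over $[0,t_f]$ is bounded uniformly in $\eps$. Therefore,
\begin{equation}\label{fast}
|y_1(t)|\le ce^{-\beta(t-s)/\eps}|y_1(s)|+\frac c\eps\int_s^te^{-\beta(t-r)/\eps}\big(|p(r)|+|a(r)|\big)dr+c\|b\|_2 .
\end{equation}
The kernel $\eps^{-1}e^{-\beta t/\eps}$ has the integral $1/\beta$ over $t\ge0$. Thus, integrating (\ref{fast}) and inserting the result into the first relation of (\ref{closed}), we obtain
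\[
|p(t)|\le cM+c\int_s^t|p(r)|\,dr,\qquad M=|p(s)|+\eps|y_1(s)|+\|a\|_1+\|b\|_2 .
\]
By Gronwall's inequality, $\|p\|_\infty\le cM$. Young's convolution inequality, applied to (\ref{fast}), gives $\|y_1\|_q\le c(\eps^{1/q}|y_1(s)|+\|p\|_\infty+\|a\|_q+\|b\|_2)$. Since $\eps\le\eps^{1/q}$ and $\|a\|_1\le c\|a\|_q$, the lemma follows.
\end{proof}

\section{Approximate-Saddle Point of the CCDG}

For $\zeta=\col(\zeta_1,\zeta_2,\zeta_3)$, partitioned like $z$, define the weights
\[
\psi_v(\zeta)=\big(|\zeta_1|+\eps|\zeta_2|+\eps|\zeta_3|\big)^2,\qquad
\psi(\zeta)=\psi_v(\zeta)+(\eps-\eps^2)|\zeta_2|^2 .
\]
Expanding the square shows that these are exactly the weights $\psi_v$ and $\psi=\psi_u$ of \citet{GT}. They satisfy
\begin{equation}\label{weights}
\eps\psi\le\psi_v\le\psi,\qquad \psi/3\le|\zeta_1|^2+\eps|\zeta_2|^2+\eps^2|\zeta_3|^2\le\psi .
\end{equation}
For given $s$ and $\zeta$, let $Q(a,b)$ be the cost $J^s$ of the process with the deviations $a,b$. By (\ref{squares}) with $P=K_0$,
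\begin{equation}\label{Q}
Q(a,b)=\zeta^TK_0(s)\zeta+\|a\|_2^2-\|b\|_2^2+\rho(z,z),\qquad z=z[\zeta,a,b].
\end{equation}

\begin{lemma}\label{lem:dev}
Let A2--A4 hold. Then there exist $\eps_0\in(0,1]$ and $c_0>0$ such that, for all $\eps\in(0,\eps_0]$ and all $s,\zeta,a,b$,
\begin{align}
Q(a,b)&\le Q(a,0)+c_0\eps^2\big(\psi_v(\zeta)+\|a\|_2^2\big),\label{max}\\
Q(a,0)&\ge Q(0,0)+\tfrac12\|a\|_2^2-c_0\eps^2\psi(\zeta).\label{min}
\end{align}
\end{lemma}

\begin{proof}
Let $z=z[\zeta,a,0]$ and $\delta=z[0,0,b]$. By Lemma~\ref{lem:traj}, $N_1(z)\le c(\sqrt{\psi_v}+\|a\|_2)$ and $N_1(\delta)+N_\infty(\delta)\le c\|b\|_2$. Hence, by (\ref{Q}) and Lemma~\ref{lem:res} with $q=1$,
\begin{align*}
Q(a,b)-Q(a,0)&=-\|b\|_2^2+\rho(\delta,\delta)+2\rho(z,\delta)\\
&\le-(1-c\eps)\|b\|_2^2+c\eps\big(\sqrt{\psi_v}+\|a\|_2\big)\|b\|_2 .
\end{align*}
Next, let $z=z[\zeta,0,0]$ and $\delta=z[0,a,0]$. Now $N_2(z)\le c\sqrt\psi$ and $N_2(\delta)\le c\|a\|_2$. Lemma~\ref{lem:res} with $q=2$ gives
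\begin{align*}
Q(a,0)-Q(0,0)&=\|a\|_2^2+\rho(\delta,\delta)+2\rho(z,\delta)\\
&\ge(1-c\eps)\|a\|_2^2-c\eps\sqrt\psi\,\|a\|_2 .
\end{align*}
Choose $\eps_0$ so that $c\eps_0\le1/4$ in both estimates. Applying $XY\le X^2+Y^2/4$ to their last terms, with $Y=\|b\|_2$ and $Y=\|a\|_2$ respectively, we obtain (\ref{max}) and (\ref{min}).
\end{proof}

Denote $J_{\eps0}=J(u_{\eps0},v_{\eps0})$, $J_{u,\eps0}=J_u(u_{\eps0};z_0)$ and $J_{v,\eps0}=J_v(v_{\eps0};z_0)$. The next theorem contains Corollary 4.3 and Theorems 5.2 and 5.3 of \citet{GT}.

\begin{theorem}\label{main}
Let A2--A4 hold and $\eps\in(0,\eps_0]$. Then the problem (\ref{ric}) has a solution on $[0,t_f]$, and the CCDG has the saddle point $(u^*_\eps,v^*_\eps)$ with the value $J^*_\eps=z_0^TK(0)z_0$. Moreover, for all $z_0\in E^{n+m}$,
\begin{align}
|J^*_\eps-J_{\eps0}|&\le c\eps^2\psi(z_0),\label{T1}\\
0\le J_{u,\eps0}-J^*_\eps&\le c\eps^2\psi(z_0),\label{T2}\\
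0\le J^*_\eps-J_{v,\eps0}&\le c\eps^2\psi_v(z_0),\label{T3}
\end{align}
where $c$ depends neither on $\eps$ nor on $z_0$.
\end{theorem}

\begin{proof}
Let $[s,t_f]$ be any interval on which $K$ exists. Take any $\zeta$ and any $a\in L^2$. The affine feedbacks $u=u_{\eps0}+\eps^{-1}a(t)$, $v=v^*_\eps$ generate a process with deviations $(a,b)$ for some $b$. By Proposition~\ref{prop} and (\ref{max}),
\begin{equation}\label{upper}
\zeta^TK(s)\zeta\le Q(a,b)\le Q(a,0)+c_0\eps^2\big(\psi_v(\zeta)+\|a\|_2^2\big).
\end{equation}
The feedbacks $u^*_\eps$, $v_{\eps0}$ generate a process with deviations $(a^*,0)$ for some $a^*$. By Proposition~\ref{prop} and (\ref{min}), $\zeta^TK(s)\zeta\ge Q(a^*,0)\ge Q(0,0)-c_0\eps^2\psi(\zeta)$. Together with (\ref{upper}) for $a=0$, this gives
\begin{equation}\label{two}
\big|\zeta^TK(s)\zeta-Q(0,0)\big|\le c_0\eps^2\psi(\zeta).
\end{equation}
By (\ref{Q}) and Lemmas~\ref{lem:res} and~\ref{lem:traj}, $|Q(0,0)|\le c|\zeta|^2$. Thus the symmetric matrix $K(s)$ is bounded on its maximal interval of existence, and this interval is therefore $[0,t_f]$. Proposition~\ref{prop} yields the saddle point and the value.

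From now on, $s=0$ and $\zeta=z_0$. Then $Q(0,0)=J_{\eps0}$, and (\ref{two}) becomes (\ref{T1}). The left inequalities in (\ref{T2}) and (\ref{T3}) hold because
\[
J_{v,\eps0}\le J(u^*_\eps,v_{\eps0})\le J^*_\eps\le J(u_{\eps0},v^*_\eps)\le J_{u,\eps0}.
\]

Each admissible pair $(u_{\eps0},v)$ has the cost $Q(0,b)$ for some $b$. Hence (\ref{max}) gives $J_{u,\eps0}\le J_{\eps0}+c_0\eps^2\psi_v$. With (\ref{T1}), this proves (\ref{T2}).

Each admissible pair $(u,v_{\eps0})$ has the cost $Q(a,0)$ for some $a$. Since $u=u_{\eps0}$ is allowed, the infimum $J_{v,\eps0}$ can be taken over those $u$ for which $Q(a,0)\le Q(0,0)$. For such $u$, (\ref{min}) and (\ref{weights}) give $\|a\|_2^2\le2c_0\eps^2\psi\le2c_0\psi_v$. Then, by (\ref{upper}),
\[
J^*_\eps\le Q(a,0)+c_0(1+2c_0)\eps^2\psi_v .
\]
Taking the infimum, we obtain (\ref{T3}).
\end{proof}

The proof of the main result is complete. We add two by-products. The first one is Lemma~\ref{lem:dev} for $s=0$. It is the approximate-saddle point inequality of \citet[Corollary 5.4]{GT}, with the smaller weight $\psi_v$ on the left.

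\begin{corollary}
Let A2--A4 hold and $\eps\in(0,\eps_0]$. Then, for all admissible pairs $(u_{\eps0},v)$ and $(u,v_{\eps0})$,
\[
J(u_{\eps0},v)-c_0\eps^2\psi_v(z_0)\le J_{\eps0}\le J(u,v_{\eps0})+c_0\eps^2\psi(z_0).
\]
\end{corollary}

The second one is Lemma 4.2 of \citet{GT}, from which the original proof starts.

\begin{corollary}
Let A2--A4 hold and $\eps\in(0,\eps_0]$. Write $K$ in the block form (\ref{K0}), with $K_\alpha$ in place of $K_{\alpha,0}$. Then $|K_\alpha(s)-K_{\alpha,0}(s)|\le c\eps$ for all $s\in[0,t_f]$ and $\alpha=1,\dots,6$.
\end{corollary}

\begin{proof}
Let $z=z[\zeta,0,0]$ and $\tilde z=z[\tilde\zeta,0,0]$. By (\ref{Q}) and (\ref{two}), the symmetric bilinear form $\zeta^T(K(s)-K_0(s))\tilde\zeta-\rho(z,\tilde z)$ is bounded in modulus by $c_0\eps^2\psi(\zeta)$ when $\tilde\zeta=\zeta$. By (\ref{weights}), $\psi$ is uniformly equivalent to a positive definite quadratic form. Hence the bilinear form is bounded by $c\eps^2(\psi(\zeta)\psi(\tilde\zeta))^{1/2}$ for all $\zeta,\tilde\zeta$. Using also $|\rho(z,\tilde z)|\le c\eps N_1(z)N_\infty(\tilde z)$ and Lemma~\ref{lem:traj}, we obtain
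\[
\big|\zeta^T(K(s)-K_0(s))\tilde\zeta\big|\le c\eps\big(|\zeta_1|+\eps|\zeta_2|+\eps|\zeta_3|\big)\big(|\tilde\zeta_1|+|\tilde\zeta_2|+\eps|\tilde\zeta_3|\big).
\]
Thus the block $(1,1)$ of $K-K_0$ is $O(\eps)$, the blocks $(2,1)$, $(3,1)$, $(2,2)$ are $O(\eps^2)$, and the blocks $(2,3)$, $(3,3)$ are $O(\eps^3)$. These are the six required bounds.
\end{proof}

\begin{remark}
Of the assumption A3, only the continuous differentiability of $\bar A_2$, $\bar A_6$ and $\Lambda$ was used. The semi-definiteness of $F_1$ and $D_1$ was not used.
\end{remark}

\section{Example}

The following game shows that $\psi$ cannot be replaced by $\psi_v$ in (\ref{T1}) and (\ref{T2}). Let $x,y_1,y_2,v$ be scalar, $z_0=\col(0,1,0)$, and
\[
\dot x=0,\quad \dot y_1=y_1+u_1,\quad \dot y_2=u_2,\qquad J=\int_0^{t_f}\big[y_1^2+\eps^2|u|^2-v^2\big]dt .
\]
The assumptions A2--A4 hold, $\psi(z_0)=\eps$ and $\psi_v(z_0)=\eps^2$. Here $K_0=\diag(0,\eps\theta,0)$ with $\theta=-\tanh\tau$, and $K=\diag(0,\eps\kappa,0)$, where $\eps\dot\kappa=\kappa^2-2\eps\kappa-1$, $\kappa(t_f)=0$. Explicitly,
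\[
\kappa=\frac{-\tanh(\nu\tau)}{\nu+\eps\tanh(\nu\tau)},\qquad \nu=\sqrt{1+\eps^2}.
\]
Hence $\kappa-\theta=\eps+O(\eps^2)$ on $[0,t_f/2]$. Under the feedbacks (\ref{u0v0}), $\dot y_1=(1-\theta/\eps)y_1$, so that $y_1(t)\ge e^{-t/\eps}$. The identity (\ref{squares}) with $P=K$ now gives, as $\eps\to+0$,
\[
J_{u,\eps0}-J^*_\eps\ge J_{\eps0}-J^*_\eps=\int_0^{t_f}(\kappa-\theta)^2y_1^2\,dt\ge\big(\tfrac12+o(1)\big)\eps^3 .
\]
Thus both errors have the exact order $\eps^2\psi(z_0)=\eps^3$, while $\eps^2\psi_v(z_0)=\eps^4$.

\section{Conclusions}

Under the assumptions A2--A4 and for sufficiently small $\eps$, the solvability of the cheap control game and the three error estimates of \citet{GT} were derived from one completion of squares, one residual computation and one linear trajectory estimate. The proof also explains the two weights. A deviation of the minimizer moves $y_1$ by an amount controlled in $L^2$, so it is paired with the $L^2$-norm of the initial transient, which is of order $\sqrt\eps$. A deviation of the maximizer moves $y_1$ by an amount controlled in $L^\infty$, so it is paired with the $L^1$-norm of this transient, which is of order $\eps$.

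\end{document}
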